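# Doubly Robust Regret: Bandits That Need Only the Outcome Model or the Randomization to Be Right

Claude

*Autonomous unpublished manuscript*

## Abstract

A doubly robust estimator is accurate when either the outcome model or the propensity scores are correct, and its bias is a product of the two errors. Such estimators are now used inside bandit algorithms, but their analyses assume exact propensities. We ask whether the *decisions* can be doubly robust. In our model, contexts and mean rewards are arbitrary, and the served arm may follow probabilities that differ from the announced ones and depend on hidden variables. We give an algorithm that knows neither error and, with high probability, has regret

$$O\Big(\sqrt{KT\log N}+\sqrt T\log T+\sum_{t=1}^T\delta_t^{\downarrow}\varepsilon_t^{\downarrow}\Big).$$

Here $K$ is the number of arms, $N$ is the number of policy–model pairs, and $\delta^\downarrow,\varepsilon^\downarrow$ are the propensity errors and the outcome errors, each sorted in decreasing order. If either kind of error vanishes, the regret is near-minimax however large the other is. Lower bounds show that the product, its growth under large propensity errors, and the sorting are all necessary. The analysis also gives a deterministic algorithm with regret $O(\sqrt{KT\log|\mathcal F|})$ for every finite realizable class $\mathcal F$ and adversarial contexts.

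## 1 Introduction

A bandit algorithm has to reason about rewards that it never observes. The literature offers two justifications for doing so.

One is an outcome model. UCB and Thompson sampling (TS) assume that each arm has a fixed mean (Thompson, 1933; Auer et al., 2002a). Regression-based contextual algorithms assume that the means lie in a known class (Agarwal et al., 2012; Foster and Rakhlin, 2020), and their guarantees degrade linearly in the model error (Foster et al., 2020).

The other is randomization. Exp4 and its descendants allow arbitrary rewards and rely on inverse propensity weighting (Auer et al., 2002b; Beygelzimer et al., 2011). They require that arms be drawn with the stated probabilities and that the draw be hidden from whatever generates the rewards. Best-of-both-worlds algorithms (Bubeck and Slivkins, 2012; Auer and Chiang, 2016; Lee et al., 2021) are analyzed under this requirement in both worlds. It can fail: a serving system may filter or override assignments, and a clinician may partly anticipate the next one (Blackwell and Hodges, 1957).

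In causal inference, either justification suffices. The doubly robust (DR) estimator is consistent under each (Robins et al., 1994; Bang and Robins, 2005), and its product-form bias underlies modern offline estimation and policy learning (Dudík et al., 2011; Chernozhukov et al., 2018; Athey and Wager, 2021). Dimakopoulou, Ren and Zhou (2021) proposed moving these tools into the decision loop. Their doubly-adaptive Thompson sampling (DATS) is driven by an adaptively weighted DR estimator; see Hadad et al. (2021) for such estimators and Kim et al. (2021) for a related algorithm. The analysis of DATS assumes both i.i.d. rewards and exact propensities, so it does not use the property that gives the estimator its name. We determine how much of that property carries over to regret.

### 1.1 Our Contributions

First, we design *tilted probability matching* (TPM) and prove that its regret is a near-minimax term plus a product of errors (Theorem 2). The first term depends on neither error. It is the same for a perfect randomizer and for an adversary who chooses freely among the offered arms. The bound implies both the $L^2\times L^2$ product familiar from semiparametric statistics and an $L^\infty\times L^1$ product suited to reward corruption.

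Second, we prove three lower bounds (Theorem 3). One of them separates decisions from estimation. DR scores stay unbiased if, in each round, at least one of the two assumptions holds. No algorithm has sublinear regret under that condition alone.

Third, we show that realizable contextual bandits need no randomization (Corollary 1). Earlier deterministic guarantees that we know of require i.i.d. contexts (Xu and Zeevi, 2020), depend on structure such as the eluder dimension (Russo and Van Roy, 2013), or concern the special case of apple tasting (Chase and Mehalel, 2024).

Several ingredients are borrowed. We measure propensity error by the odds ratio of sensitivity analysis (Rosenbaum, 1987; Tan, 2006), which Kallus and Zhou (2018) used for offline policy learning. Exponential weighting with a variance bonus follows Beygelzimer et al. (2011), and Wei et al. (2020) combine such methods with reward predictors under exact propensities. Crediting a hypothesis with the reward that it predicts appears in Zhang (2022) and in the auctions of Oesterheld et al. (2023). Virtual queues are standard in network control (Neely, 2010). The new parts are a reduction of faulty randomization to one observable number per round, and a rule that controls this number at a cost of only a product of errors.

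## 2 Problem Formulation

There are $K\ge2$ arms, forming a set $\mathcal A$, and $T$ rounds. Round $t$ proceeds as follows.

1. The environment reveals a context $x_t$.
2. The decision maker announces propensities $\pi_t$, a distribution on $\mathcal A$.
3. The environment, knowing $\pi_t$ and the whole past, chooses mean rewards $\mu_t\in[0,1]^K$ and assignment probabilities $q_t$. The only constraint is that $q_t(a)=0$ whenever $\pi_t(a)=0$.
4. An arm $a_t\sim q_t$ is served and gives a reward $r_t\in[0,1]$ with conditional mean $\mu_t(a_t)$. The decision maker sees only $(a_t,r_t)$.

We write $\mathbb E_t$ for expectation given everything through step 3 of round $t$. The environment may randomize, so $\mu_t$ and $q_t$ can share a hidden confounder.

We are given a finite class $\Phi$ of policies, which map contexts to arms, and a finite class $\mathcal F$ of outcome models $f(x,a)\in[0,1]$. Put $N=|\Phi||\mathcal F|$. The regret against $\phi\in\Phi$ is

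$$\mathrm{Regret}(T,\phi)=\sum_{t=1}^T\big[\mu_t(\phi(x_t))-\mu_t(a_t)\big].$$

For $\phi\in\Phi$ and $f$ in the convex hull $\operatorname{conv}\mathcal F$, the **outcome error** is

$$\varepsilon_t=\big|\mu_t(\phi(x_t))-f(x_t,\phi(x_t))\big|.$$

The **propensity error** is

$$\delta_t=\Lambda_t^2-1,\qquad \Lambda_t=\frac{\max_{a:\pi_t(a)>0}\,q_t(a)/\pi_t(a)}{\min_{a:\pi_t(a)>0}\,q_t(a)/\pi_t(a)}\in[1,\infty].$$

Thus $\Lambda_t$ is the largest factor by which the odds between two offered arms are distorted, and $\delta_t=0$ exactly when $q_t=\pi_t$. We use the conventions $\infty\cdot0=0$ and $1/\infty=0$, and write $x^\pm=\max(\pm x,0)$.

The ordinary multi-armed bandit is the case in which $\Phi$ consists of the $K$ constant policies and $\mathcal F$ consists of the constants $0$ and $1$. Then $N=2K$, and $\varepsilon_t$ is the deviation of the comparator arm's mean from any constant in $[0,1]$ that we choose.

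The model also covers leaks. Suppose that $a_t\sim\pi_t$, but that before setting the rewards the environment sees a signal whose likelihood varies across arms by a factor of at most $\Lambda$. Conditioning on the signal gives $\Lambda_t\le\Lambda$. So $\Lambda$ interpolates between corruption that is blind to the current action (Lykouris et al., 2018) and corruption that sees it (Jun et al., 2018).

### 2.1 Baseline Algorithms

The standard algorithms are not doubly robust.

- UCB is deterministic and DATS removes arms permanently. Changing rewards can give either one linear regret even when $\delta_t\equiv0$.
- The inverse-propensity score of arm $a$ has mean $\mu_t(a)q_t(a)/\pi_t(a)$. With fixed means $0.6$ and $0.5$, a distortion of $\Lambda_t=2$ reverses the ranking of the scores.
- Gaussian TS, Exp4.P and the inverse-gap rule of Foster and Rakhlin (2020) offer every arm in every round. With unrestricted $\Lambda_t$, the environment can always serve the worst arm. This holds even when $\varepsilon_t\equiv0$, and whatever estimator is used.

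## 3 Tilted Probability Matching

### 3.1 Motivation

Faulty randomization does two kinds of harm. It biases the estimates, which DR scores repair. It also serves bad arms too often, which no estimator repairs.

To handle the second harm, we keep exponential weights over pairs $h=(\phi,f)$ and score each pair using its own model as the DR baseline. Probability matching then suggests a distribution $p_t$ over arms. Lemma 1 below shows that, apart from a product of errors, the regret is controlled by one requirement: an observable index of the served arm should, on average over time, be at least its mean under $p_t$.

We therefore monitor the shortfall in this index. When shortfall accumulates, we tilt the announced propensities toward arms with a high index. The scores still divide by the untilted $p_t$. The tilt is thus a deliberate propensity error, and double robustness multiplies its cost by the outcome error. The main task is to show that the tilt adds no more propensity error, up to constants, than the environment has already introduced.

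### 3.2 Algorithm

Fix a confidence parameter $\alpha\in(0,1)$ and set

$$\ell=\log\frac{3N}{\alpha},\qquad \eta=\sqrt{\frac{\ell}{KT}},\qquad L=\log\frac{3T^4}{\alpha},\qquad \theta=\frac{L}{\sqrt T}.$$

We assume $K\eta\le1/8$, since otherwise all our upper bounds exceed $T$. This gives $T\ge128$ and $4\eta\ge1/T$. For the same reason, we assume $\theta\le1$ in Theorem 2.

Let $k_i=2^i\theta$, and let $n$ be the least integer with $k_{n-1}\ge T$. Define thresholds

$$b_0=1,\qquad b_{i+1}=b_i+2+\frac{5L}{\min(k_i,1)}\quad(0\le i<n),$$

and a tilt schedule

$$\kappa(Q)=\begin{cases}1,&Q<b_0,\\ 1+k_i,&b_i\le Q<b_{i+1},\ 0\le i<n,\\ \infty,&Q\ge b_n.\end{cases}$$

**Algorithm 1 (TPM).** Start with uniform weights $W_1$ on $\Phi\times\mathcal F$ and queues $Q_0=\dots=Q_{J-1}=0$, where $J=\lceil2\log_2T\rceil$. In round $t$, do the following.

1. *Match probabilities.* For $h=(\phi,f)$, let $a_t^h=\phi(x_t)$ and $v_t^h=f(x_t,a_t^h)$. Set
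$$P_t(a)=\sum_{h:a_t^h=a}W_t(h),\qquad B_t(a)=\sum_{h:a_t^h=a}W_t(h)v_t^h,\qquad p_t(a)=(1-4K\eta)P_t(a)+4\eta.$$

2. *Compute indices and shortfalls.* Set
$$I_t(a)=\frac{B_t(a)-11\eta}{p_t(a)},\qquad \bar I_t=\sum_ap_t(a)I_t(a),\qquad D_t(a)=\frac{\bar I_t-I_t(a)}5,$$
and let $s_t=\sum_ap_t(a)D_t(a)^+$.

3. *Choose the tilt.* If $s_t\le T^{-2}$, the round is *idle* and $\kappa_t=1$. Otherwise its *level* is $j=\lfloor\log_2(1/s_t)\rfloor$, and $\kappa_t=\kappa(Q_j)$.

4. *Announce propensities.* Let $\mathcal A_t=\{a:D_t(a)\le0\}$. Take $\pi_t$ proportional to $p_t$ on $\mathcal A_t$ and to $p_t/\kappa_t$ off $\mathcal A_t$. Observe $(a_t,r_t)$.

5. *Update.* Unless the round is idle, set $Q_j\leftarrow(Q_j+D_t(a_t))^+$. For every $h$, set
$$z_t^h=\frac{\mathbf 1\{a_t=a_t^h\}}{p_t(a_t)}(r_t-v_t^h),\qquad Y_t^h=v_t^h+z_t^h+\eta(z_t^h)^2,\qquad W_{t+1}(h)\propto W_t(h)e^{\eta Y_t^h}.$$

The score $Y_t^h$ is a DR score plus a variance bonus. Apart from the lookup of $\kappa$, a round takes $O(N+K)$ operations, which is $O(K)$ for multi-armed bandits.

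Since $p_t\ge4\eta$ and $P_t\le2p_t$, every index lies in $[-11/4,2]$. Hence the values of $D_t$ lie in an interval of length at most $1$ that contains $0$. Since $\sum_ap_t(a)D_t(a)=0$, the set $\mathcal A_t$ is nonempty and $s_t=\sum_ap_t(a)D_t(a)^-$.

## 4 Finite-Time Regret Guarantees

We begin with the simpler case in which bounds on the distortion are supplied. The general case uses the same two lemmas.

**Theorem 1.** *Suppose that before each round the decision maker is told a number $\bar\Lambda_t\in[1,\infty]$ with $\Lambda_t\le\bar\Lambda_t$, and uses $\kappa_t=\bar\Lambda_t$ in step 3. With probability at least $1-\alpha$, for all $\phi\in\Phi$ and $f\in\operatorname{conv}\mathcal F$,*

$$\mathrm{Regret}(T,\phi)\le26\sqrt{KT\ell}+\sum_{t=1}^T(\bar\Lambda_t^2-1)\varepsilon_t.$$

Let $\rho_t(a)=q_t(a)/p_t(a)$ and $d_t=\max_a|\rho_t(a)-1|$. The quantity $d_t$ measures the combined effect of the tilt and the environment's distortion. Since $p_t\ge1/T$, we always have $d_t\le T$.

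**Lemma 1.** *However $\pi_t$ is chosen, with probability at least $1-2\alpha/3$, for all $\phi\in\Phi$ and $f\in\operatorname{conv}\mathcal F$,*

$$\mathrm{Regret}(T,\phi)\le23\sqrt{KT\ell}+5\sum_tD_t(a_t)+\sum_td_t\varepsilon_t.$$

*Proof.* Fix a round and put $w^h=\mathbf 1\{a_t=a_t^h\}/p_t(a_t)$. Then $|z_t^h|\le w^h\le1/(4\eta)$, so $\eta Y_t^h\le1$ and $|Y_t^h|\le1+\frac54w^h$. Because $w^h$ is either $0$ or at least $1$,

$$Y_t^h+\eta(Y_t^h)^2\le v_t^h+z_t^h+\eta+\tfrac{11}2\eta(w^h)^2.$$

The averages over $h\sim W_t$ satisfy

$$\sum_hW_t(h)v_t^h=\bar I_t+11K\eta,\qquad \sum_hW_t(h)(w^h)^2\le\frac2{p_t(a_t)},$$

$$\sum_hW_t(h)z_t^h=\frac{P_t(a_t)r_t-B_t(a_t)}{p_t(a_t)}\le r_t+8K\eta-\frac{B_t(a_t)}{p_t(a_t)}.$$

The last step uses $P_t/p_t\le(1-4K\eta)^{-1}\le1+8K\eta$. From $e^x\le1+x+x^2$ for $x\le1$, we obtain

$$\frac1\eta\log\sum_hW_t(h)e^{\eta Y_t^h}\le r_t+5D_t(a_t)+20K\eta.$$

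Summing over $t$ shows that on every sample path and for every $h$,

$$\sum_tY_t^h\le\frac{\log N}\eta+20K\eta T+\sum_tr_t+5\sum_tD_t(a_t).\tag{1}$$

Next, $e^{-x-x^2}\le1-x$ for $|x|\le1/2$. Therefore

$$\mathbb E_t\exp\big(-\eta z_t^h-\eta^2(z_t^h)^2\big)\le\exp(-\eta\,\mathbb E_tz_t^h).$$

Apply Markov's inequality to the resulting supermartingale and take a union bound over $h$. With probability at least $1-\alpha/3$,

$$\sum_t(v_t^h+\mathbb E_tz_t^h)\le\sum_tY_t^h+\frac\ell\eta\qquad\text{for all }h.\tag{2}$$

For $h=(\phi,f)$ and $a=\phi(x_t)$, the summand on the left equals

$$\mu_t(a)+(\rho_t(a)-1)\big(\mu_t(a)-f(x_t,a)\big).$$

This expression is affine in $f$, and the upper bound obtained by combining (1) and (2) does not depend on $h$. That bound therefore holds for every $f\in\operatorname{conv}\mathcal F$. The expression is also at least $\mu_t(a)-d_t\varepsilon_t$. Hence

$$\sum_t\big[\mu_t(\phi(x_t))-r_t\big]\le22\sqrt{KT\ell}+5\sum_tD_t(a_t)+\sum_td_t\varepsilon_t.$$

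Finally, the Azuma–Hoeffding inequality gives $\sum_t(r_t-\mu_t(a_t))\le\sqrt{T\ell/2}$ with probability at least $1-\alpha/3$. ∎

The next lemma describes one round of tilting. Let $m_t=\min_{a\in\mathcal A_t}\rho_t(a)$ and $g_t^\pm=\mathbb E_t[D_t(a_t)^\pm]$.

**Lemma 2.** *If $\Lambda_t<\infty$, then*

$$g_t^-\ge m_ts_t,\qquad g_t^+\le\Lambda_t\min(1,m_t/\kappa_t)\,s_t,\tag{3}$$

$$d_t\le\kappa_t\Lambda_t-1,\qquad d_t\le m_t(\Lambda_t-1/\kappa_t).\tag{4}$$

*Proof.* We drop the subscript $t$ except on $\mathcal A_t$. For some constant $\zeta$, the ratio $\pi/p$ equals $\zeta$ on $\mathcal A_t$ and $\zeta/\kappa\le1$ elsewhere. On the support of $\pi$, the ratio $q/\pi$ varies by a factor $\Lambda$ and has $\pi$-mean $1$, so it is at most $\Lambda$. It follows that $m\le\rho\le\Lambda m$ on $\mathcal A_t$, and that $\rho\le\min(\Lambda,\Lambda m/\kappa)$ elsewhere. This proves (3).

We also have $\rho_{\min}\le1\le\rho_{\max}$ and $\rho_{\min}\ge\rho_{\max}/(\kappa\Lambda)$. Thus

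$$d\le\rho_{\max}-\rho_{\min}\le\rho_{\max}\Big(1-\frac1{\kappa\Lambda}\Big).$$

The bounds $\rho_{\max}\le\kappa\Lambda$ and $\rho_{\max}\le\Lambda m$ now give (4). ∎

*Proof of Theorem 1.* If $\kappa_t=\infty$, only arms in $\mathcal A_t$ are offered, so $D_t(a_t)\le0$. Otherwise (3) and $\kappa_t\ge\Lambda_t$ give $\mathbb E_tD_t(a_t)\le0$. By Azuma–Hoeffding, $\sum_tD_t(a_t)\le\sqrt{T\ell/2}$ with probability at least $1-\alpha/3$. Also $d_t\le\bar\Lambda_t^2-1$ by (4). The result follows from Lemma 1. ∎

If we always offer only an arm of largest index, then $D_t(a_t)\le0$. Lemma 1 then yields a deterministic algorithm.

**Corollary 1.** *Suppose that $\mu_t=f(x_t,\cdot)$ for some $f\in\mathcal F$ and all $t$. Let $\Phi$ contain one greedy policy for each member of $\mathcal F$. For arbitrary adaptive contexts, the rule $a_t\in\arg\max_aI_t(a)$ satisfies, with probability at least $1-\alpha$,*

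$$\sum_{t=1}^T\Big[\max_af(x_t,a)-f(x_t,a_t)\Big]\le23\sqrt{KT\log(3|\mathcal F|^2/\alpha)}.$$

We now turn to Algorithm 1 itself, which is told nothing about the errors. For a sequence $(u_t)_{t\le T}$, let $u_1^\downarrow\ge\dots\ge u_T^\downarrow$ be its decreasing rearrangement. The following lemma, proved in Section A.1, says that the tilt adds essentially no more distortion than the environment does.

**Lemma 3.** *Under Algorithm 1, with probability at least $1-\alpha/3$, every set $S$ of rounds satisfies*

$$\sum_{t\in S}d_t\le12\,\theta|S|+168\sum_{t=1}^{|S|}\delta_t^\downarrow.$$

**Theorem 2 (doubly robust regret).** *There is a universal constant $c$ with the following property. In every environment, with probability at least $1-\alpha$, Algorithm 1 satisfies, simultaneously for all $\phi\in\Phi$ and $f\in\operatorname{conv}\mathcal F$,*

$$\mathrm{Regret}(T,\phi)\le23\sqrt{KT\log\frac{3N}\alpha}+c\sqrt T\log\frac T\alpha+168\sum_{t=1}^T\delta_t^\downarrow\varepsilon_t^\downarrow.$$

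*Proof.* A queue that has reached $b_n$ cannot increase, because only arms in $\mathcal A_t$ are then offered. So every queue stays at most $b_n+1$, whatever the environment does. The total shortfall at each level is at most the final value of that level's queue. An idle round has $D_t(a_t)\le s_t/p_t(a_t)\le1/T$. Moreover,

$$b_n\le1+2n+5L(n+2/\theta),\qquad J,n=O(\log T).$$

Hence, on every sample path,

$$\sum_tD_t(a_t)\le1+J(b_n+1)=O(L\sqrt T).$$

Now apply Lemma 3 to the sets $\{t:\varepsilon_t>u\}$ and integrate over $u\in[0,1]$. This gives

$$\sum_td_t\varepsilon_t\le12\,\theta T+168\sum_t\delta_t^\downarrow\varepsilon_t^\downarrow.$$

Since $\theta T=L\sqrt T$, Lemma 1 completes the proof. ∎

The last term of Theorem 2 vanishes if $\delta_t\equiv0$ or $\varepsilon_t\equiv0$. By Hölder's inequality, the same run of the algorithm satisfies both

$$\sum_t\delta_t^\downarrow\varepsilon_t^\downarrow\le\Big(\sum_t\delta_t^2\Big)^{1/2}\Big(\sum_t\varepsilon_t^2\Big)^{1/2}\qquad\text{and}\qquad\sum_t\delta_t^\downarrow\varepsilon_t^\downarrow\le\big(\max_t\Lambda_t^2-1\big)\sum_t\varepsilon_t.$$

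In particular, root-mean-square errors of order $T^{-1/4}$ in both components preserve $\tilde O(\sqrt T)$ regret. This parallels the fourth-root condition of double machine learning.

The first term of Theorem 2 is the rate of Exp4.P. In the worst case it is unimprovable by more than a factor $\sqrt{\log K}$, even when both assumptions hold (Agarwal et al., 2012). Our last result concerns the product term and is proved in Section A.2.

**Theorem 3.** *Consider two arms, no contexts and any algorithm. For a fixed vector $f\in[0,1]^2$, measure outcome error by the larger quantity $\varepsilon_t=\max_a|\mu_t(a)-f(a)|$.*

*(a) **The product is necessary.** Fix sequences $\bar\Lambda_t\in[1,2]$ and $\bar\varepsilon_t\in[0,1/2]$, which the algorithm may know. There are an $f$ and an environment with $\Lambda_t\le\bar\Lambda_t$ and $\varepsilon_t\le\bar\varepsilon_t$ in which the expected regret against some arm is at least $\frac1{12}\sum_t(\bar\Lambda_t^2-1)\bar\varepsilon_t$.*

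*(b) **The square is necessary.** Suppose that the expected regret is at most $R$ whenever the means are constant and $\Lambda_t\le\Lambda$ for all $t$. For every $C\in[24R,\,6T/\Lambda^2]$, there are an $f$ and an environment with $\Lambda_t\le\Lambda$ and $\mathbb E\sum_t\varepsilon_t\le C$ in which the expected regret against some arm is at least $(\Lambda^2/12-1)C$.*

*(c) **The sorting is necessary.** For $f=(1,0)$, there is an environment with $\Lambda_t\le2$ and $\delta_t\varepsilon_t=0$ in every round in which the expected regret against some arm is at least $T/32$.*

Taking both sequences decreasing in (a) matches the product term of Theorem 2 up to a constant. In the environment of (c), DR scores with baseline $f$ are unbiased for every offered arm in every round, yet the regret is linear. The round-by-round product of Theorem 1 therefore cannot be attained without advance information about the distortion.

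## 5 Conclusion

Double robustness extends from estimates to online decisions. One algorithm attains near-minimax regret when either the outcome model or the randomization is right, and otherwise pays a product of the two errors. This takes more than a DR estimator, since the algorithm must also monitor the served arms and adjust its propensities. The product is necessarily taken after sorting, so it is weaker than the one available for estimation.

We have not run experiments. We leave open gap-dependent logarithmic bounds with the same product term, removal of the $\sqrt T\log T$ term, and efficient implementations for large classes.

## 6 Societal Impact

These guarantees limit the loss of reward when an experiment's assignment mechanism is faulty. They concern cumulative reward and do not protect individual participants. They also assume that an arm which is not offered is never served, so they do not replace audits or allocation concealment.

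---

# Supplemental Material

## A Supplementary Proofs

### A.1 Proof of Lemma 3

Say that a round has *stage* $i\in\{0,\dots,n-1\}$ if $\kappa_t=1+k_i$. It has stage $n$ if $\kappa_t=\infty$, and stage $-1$ if $\kappa_t=1$. Put $\gamma_t=\Lambda_t-1$ and $\psi(x)=2x+x^2$, so that $\delta_t=\psi(\gamma_t)$. For $0\le i<n$ and non-idle $t$, define

$$y_i=\frac{\min(k_i,1)}4,\qquad \lambda_i=\log(1+y_i)\ge\frac{\min(k_i,1)}5,\qquad Z_{t,i}=\frac{(1+y_i)g_t^+-g_t^-}{s_t}.$$

**Step 1: a good event.** Convexity of the exponential on $[0,1]$ and on $[-1,0]$ gives

$$\mathbb E_te^{\lambda_iD_t(a_t)}\le1+y_ig_t^+-\frac{y_i}{1+y_i}g_t^-\le\exp\Big(\frac{y_i}{1+y_i}s_tZ_{t,i}\Big).$$

Fix $i$, a level and a time interval, and let $V$ be the set of rounds of that level in the interval. Membership of $t$ in $V$ is determined before $a_t$ is drawn. By Markov's inequality for the corresponding supermartingale,

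$$\lambda_i\sum_{t\in V}D_t(a_t)\le\frac{y_i}{1+y_i}\sum_{t\in V}s_tZ_{t,i}+L\tag{5}$$

fails with probability at most $e^{-L}$. There are at most $nJT^2\le T^4$ choices, so (5) holds for all of them with probability at least $1-\alpha/3$.

The rest of the proof is deterministic on this event. We may assume that every $\Lambda_t$ is finite, since otherwise the lemma is trivial.

**Step 2: a large queue requires large distortion.** Fix $0\le i<n$. List the rounds of one level in time order, and consider the maximal runs in this list whose stages are all at least $i$. Discard each run that has no round of stage greater than $i$. End each remaining run at its last round of stage greater than $i$. Let $E_i$ be the union of these shortened runs over all levels. Then $E_i$ contains every round of stage greater than $i$, and every round in $E_i$ has stage at least $i$.

Let $V$ be a shortened run. Queues start at $0$ and move by at most $1$ per round. The queue is therefore below $b_i+1$ before $V$ and at least $b_{i+1}-1$ after $V$. It is at least $1$ before each round of $V$, so the truncation at zero has no effect there. Consequently,

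$$\sum_{t\in V}D_t(a_t)\ge b_{i+1}-b_i-2\ge L/\lambda_i.$$

By (5), $\sum_{t\in V}s_tZ_{t,i}\ge0$. Within one level, the values $s_t$ differ by a factor of at most $2$. Summing over runs gives

$$\sum_{t\in E_i}Z_{t,i}^-\le2\sum_{t\in E_i}Z_{t,i}^+.$$

By (3),

$$Z_{t,i}\le(1+y_i)\Lambda_t\min(1,m_t/\kappa_t)-m_t.\tag{6}$$

Considering the cases $m_t\le\kappa_t$ and $m_t>\kappa_t$ shows that $Z_{t,i}^+\le((1+y_i)\Lambda_t-\kappa_t)^+$. For $t\in E_i$ we have $\kappa_t\ge1+k_i$, and hence

$$Z_{t,i}^+\le\big(\tfrac54\gamma_t-\tfrac34k_i\big)^+\le2\gamma_t\mathbf 1\{k_i<2\gamma_t\}.$$

We conclude that

$$\sum_{t\in E_i}Z_{t,i}^-\le4\sum_{t=1}^T\gamma_t\mathbf 1\{k_i<2\gamma_t\}.\tag{7}$$

**Step 3: an excessive tilt drains the queue.** Call a round *calm* if $\gamma_t\le(\kappa_t-1)/4$. Let $t\in E_i$ be calm, and put $u_t=1-1/\kappa_t$. Since $y_i\le\min(\kappa_t-1,1)/4$, inequality (6) gives

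$$Z_{t,i}^-\ge m_t\Big(1-\frac{(1+y_i)\Lambda_t}{\kappa_t}\Big)\ge\Big(1-\frac14-\frac5{16}\Big)m_tu_t=\frac7{16}m_tu_t.$$

This also holds when $\kappa_t=\infty$. Because $\Lambda_t\le\kappa_t$, we have $\gamma_t\le\Lambda_tu_t$. The second bound in (4) now yields

$$d_t\le m_t(\gamma_t+u_t)\le2\Lambda_tm_tu_t\le5\Lambda_tZ_{t,i}^-.\tag{8}$$

**Step 4: summing over a set.** Let $|S|=M\ge1$. Put $H=\sum_{t=1}^M\delta_t^\downarrow$ and $x=\max(\theta,\gamma_M^\downarrow)$. Since $\theta\le1$ and fewer than $M$ rounds have $\gamma_t>x$,

$$M\psi(x)\le3M\theta+H,\qquad \sum_{t=1}^T\delta_t\mathbf 1\{\gamma_t>x\}\le H.\tag{9}$$

If $2x>k_{n-1}$, then $d_t\le T\le\psi(x)$ for every $t$, and the lemma follows. Otherwise let $i_0\le n-1$ be the least index with $k_{i_0}\ge2x$. Then $k_{i_0}<4x$. We divide the rounds into three groups.

*Rounds that are not calm or have $\gamma_t>k_{n-1}$.* In the first case, (4) gives $d_t\le(1+4\gamma_t)(1+\gamma_t)-1\le4\delta_t$. In the second, $d_t\le T\le\delta_t$. The rounds of $S$ in this group contribute at most $4H$.

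*Remaining rounds of stage at most $i_0$.* These are calm and have $\kappa_t\le1+4x$, so $\gamma_t\le x$. By (4), $d_t\le4\psi(x)$. By (9), the rounds of $S$ in this group contribute at most $12M\theta+4H$.

*All other rounds.* These are calm, have stage greater than $i_0$, and satisfy $\gamma_t\le k_{n-1}$. Assign to each an index $i(t)$ as follows.

- If $\gamma_t\le\max(1,k_{i_0})$, let $i(t)=i_0$. Then $\Lambda_t\le2+k_{i_0}$.
- Otherwise, let $i(t)$ be the least $i$ with $k_i\ge\gamma_t$. Then $i_0<i(t)\le n-1$ and $\Lambda_t\le2k_{i(t)}$.

In both cases the stage of $t$ exceeds $i(t)$. This is immediate if $i(t)=i_0$ or the stage is $n$. For a stage $\sigma<n$, it follows from $\gamma_t\le k_\sigma/4\le k_{\sigma-1}$. Hence $t\in E_{i(t)}$.

Apply (8) with $i=i(t)$, and then (7) for each index. The total of $d_t$ over this group is at most

$$20\sum_{t=1}^T\gamma_t\Big[(2+k_{i_0})\mathbf 1\{k_{i_0}<2\gamma_t\}+2\sum_{i_0<i<n}k_i\mathbf 1\{k_i<2\gamma_t\}\Big].$$

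The bracket vanishes unless $\gamma_t>x$. It is at most $2+8\gamma_t$, because the $k_i$ below $2\gamma_t$ sum to at most $4\gamma_t$. The total is therefore at most $160\sum_t\delta_t\mathbf 1\{\gamma_t>x\}\le160H$.

Adding the three groups gives $\sum_{t\in S}d_t\le12M\theta+168H$. ∎

### A.2 Proof of Theorem 3

**Part (a).** Take $f=(1/2,1/2)$. We build two environments, indexed by $i\in\{1,2\}$, by specifying in each round a joint law for the served arm and two hidden signs $\sigma_1,\sigma_2\in\{-1,1\}$.

In environment $i$, the arm $a_t$ has law $\pi_t$. Given $a_t$, the signs are independent and have mean zero, except that $\sigma_i$ has mean $1-1/\bar\Lambda_t$ when $a_t\ne i$. Set $\mu_t(a)=1/2+\bar\varepsilon_t\sigma_a$ and $r_t=\mu_t(a_t)$.

To fit the protocol, draw the signs first and let $q_t$ be the conditional law of $a_t$. By Bayes' rule, the odds between the arms are multiplied by $1\pm(1-1/\bar\Lambda_t)$. Both values lie in $[1/\bar\Lambda_t,\bar\Lambda_t]$, so $\Lambda_t\le\bar\Lambda_t$.

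In both environments, the decision maker sees $a_t\sim\pi_t$ and a reward equal to $1/2\pm\bar\varepsilon_t$ with equal probabilities. The observed histories therefore have the same law. The expected regret against arm $i$ in environment $i$ is

$$\sum_t\bar\varepsilon_t(1-1/\bar\Lambda_t)\,\mathbb E[1-\pi_t(i)].$$

The two regrets sum to $\sum_t\bar\varepsilon_t(1-1/\bar\Lambda_t)$. Since $1-1/\Lambda\ge(\Lambda^2-1)/6$ on $[1,2]$, one of them is at least the claimed bound.

**Part (b).** Let $\Delta=C\Lambda^2/(12T)\le1/2$. Arm 1 always pays $1/2$. Given $\pi=\pi_t$, define

$$q_{\rm H}=\frac{\pi(2)}{\pi(2)+\Lambda\pi(1)},\qquad q_{\rm L}=\frac{\Lambda\pi(2)}{\Lambda\pi(2)+\pi(1)},\qquad \beta=\frac{3q_{\rm H}}{q_{\rm L}+3q_{\rm H}},$$

with $\beta=0$ if $\pi(2)=0$. Put $\bar q=(1-\beta)q_{\rm H}+\beta q_{\rm L}$, which lies in $[q_{\rm H},q_{\rm L}]$.

In environment 0, arm 2 is served with probability $\bar q$. It pays $1/2+\Delta$ with probability $1/4$ and $1/2-\Delta$ otherwise. The means are constant and $\Lambda_t\le\Lambda$. So the number $n_2$ of times that arm 2 is served satisfies $(\Delta/2)\,\mathbb En_2\le R$.

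In environment 1, a hidden state is low with probability $\beta$ and high otherwise. In the low state, arm 2 pays $1/2-\Delta$ and is served with probability $q_{\rm L}$. In the high state, it pays $1/2+\Delta$ and is served with probability $q_{\rm H}$. Again $\Lambda_t\le\Lambda$. Since $\beta q_{\rm L}=3(1-\beta)q_{\rm H}$, the observed history has the same law as in environment 0.

For $\pi(2)>0$,

$$\frac{q_{\rm H}}{q_{\rm L}}=q_{\rm H}+\frac{\pi(1)}{\Lambda(\pi(2)+\Lambda\pi(1))}\le\bar q+\Lambda^{-2}.$$

Hence $\beta\le3(\bar q+\Lambda^{-2})$ in every round. With $f=(1/2,1/2+\Delta)$, the outcome error in environment 1 is $2\Delta$ in low rounds and zero otherwise. Therefore

$$\mathbb E\sum_t\varepsilon_t\le6\Delta\big(\mathbb En_2+T\Lambda^{-2}\big)\le12R+C/2\le C.$$

The algorithm earns at most $T/2$ in expectation, as it does in environment 0. Arm 2 earns at least $T/2+\Delta T-C$. The regret is thus at least $(\Lambda^2/12-1)C$.

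**Part (c).** Given $\pi_t$, put $w=1/(\pi_t(1)+2\pi_t(2))\in[1/2,1]$. The environment chooses between two kinds of round.

- With probability $1/4$, it sets $\mu_t=(1,0)$ and $q_t=(w\pi_t(1),\,2w\pi_t(2))$. Then $\varepsilon_t=0$ and $\Lambda_t\le2$.
- With probability $3/4$, it sets $\mu_t=(1/2-w/6,\ 1/2+w/3)$ and $q_t=\pi_t$. Then $\delta_t=0$.

Given $\pi_t$ and the past, the expected reward minus $1/2$ equals

$$\frac14\Big(\frac{w\pi_t(1)}2-w\pi_t(2)\Big)+\frac34\Big(-\frac{w\pi_t(1)}6+\frac{w\pi_t(2)}3\Big)=0.$$

The expectation of $\mu_t(1)+\mu_t(2)$ is $1+w/8\ge1+1/16$. The expected regrets against the two arms therefore sum to at least $T/16$, and one of them is at least $T/32$. ∎
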